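# Optimal Aggregation of Local Eigenvectors in Distributed Stochastic Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $m$ machines holds $n$ i.i.d. samples and sends the leading eigenvector of its empirical covariance matrix to machine 1. Known rules for combining these vectors have squared error of order $1/(mn)+1/n^2$. We ask what the best possible rule achieves, and show that the answer is $1/(mn)+1/n^3$. The upper bound holds in every dimension and uses the sample of machine 1 to correct the bias shared by all machines. Without that sample, no rule improves on $1/(mn)+1/n^2$. Both rates are sharp up to constants for polynomially many machines, and up to logarithmic factors for any number. The sharp lower bounds hold even if every machine sends its whole covariance matrix divided by its trace.

We also study small eigengaps $\delta$. In the plane, a median reduces the term $1/(\delta^4n^2)$ of averaging to $1/(\delta^2n^2)$, which is optimal for rules that see only the eigenvectors. In dimension three and higher no such improvement is possible.

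## 1 Introduction

Principal Component Analysis (PCA) estimates the leading eigenvector $v_1$ of a population covariance matrix $X=\mathbb E[xx^\top]$ by the leading eigenvector of an empirical one. This estimate is the empirical risk minimizer (ERM). When the sample is divided among machines, the simplest protocol lets each machine run ordinary PCA and report the result. The same situation arises when separate studies have published their principal components but not their data.

Garber, Shamir and Srebro [1] analyzed this protocol for data with $\|x\|^2\le b$ and eigengap $\delta$. They showed that averaging the reports, after aligning their signs, gives error

$$\tilde O\Big(\frac{b^2}{\delta^2mn}+\frac{b^4}{\delta^4n^2}\Big).\tag{1}$$

They also gave planar distributions on which (1) is tight for that rule. Fan, Wang, Wang and Zhu [2] analyzed the averaging of projection matrices, and Charisopoulos, Benson and Damle [3] extended sign alignment to subspaces. These bounds again contain an $n^{-2}$ term, unless the distribution has additional symmetry.

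Such results describe particular rules. A general rule could use much more than a mean. With many machines it can learn the skewness of the reports, or their whole distribution. Moreover, in the model of [1] the center is machine 1, which has a sample of its own. In this work we ask how much of the error (1) is forced by the reports, and how much is caused by averaging them. To our knowledge, no earlier lower bound beyond the centralized one applies to all rules for combining local eigenvectors.

Other work improves on (1) by changing the protocol. The machines may send eigenvalues or eigenvalue-dependent corrections [4, 5], or take part in further rounds [1, 6, 7]. For smooth convex problems, Zhang, Duchi and Wainwright [8] obtain an $n^{-3}$ term by having every machine solve a second, subsampled problem. Rosenblatt and Nadler [9] compute the bias of averaging in that setting. Bias terms estimated on one machine have been used in Newton-type methods [10], and server-side information has been used in one-shot averaging [11]. Our upper bound belongs to this line of ideas, although it leaves the local computations and messages unchanged. The main new ingredient is the lower bound. It constructs a path of distributions along which $v_1$ moves while the law of the sample eigenvector stays essentially fixed.

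## 2 Preliminaries

### 2.1 Notation and problem setting

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\dagger$ for the pseudo-inverse. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

Let $\mathcal D$ be a distribution on $\mathbb R^d$, $d\ge2$, with $\|x\|^2\le b$. The matrix $X$ has leading eigenvalue $\lambda_1$ and eigengap $\delta>0$. Machine $i$ has empirical covariance matrix $\hat X_i$. It reports a uniformly random unit vector $\hat v^{(i)}$ from the leading eigenspace of $\hat X_i$, so the sign carries no information. The error of a unit vector $w$ is

$$\ell(w,v_1)=1-(w^\top v_1)^2=\|ww^\top-v_1v_1^\top\|^2 .$$

An *informed* rule is any function, possibly randomized, of the reports and the sample of machine 1. These are the algorithms in the model of [1] that use a single round of eigenvector messages. A *blind* rule sees only the reports.

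With $r=\operatorname{Tr}X/\lambda_1$, we measure the difficulty of $\mathcal D$ by

$$\tau(\mathcal D)=\frac{b\lambda_1\ln(er)}{\delta^2}\ \le\ \frac{b\operatorname{Tr}X}{\delta^2}\ \le\ \frac{b^2}{\delta^2}.\tag{2}$$

Fix $\tau\le n$ and put $\varepsilon=\tau/n$. This is the order of the worst-case error of one machine over the class $\tau(\mathcal D)\le\tau$. We denote by $\mathcal R_{\rm informed}$ and $\mathcal R_{\rm blind}$ the minimax expected errors over this class.

#### 2.1.1 The centralized solution and standard tools

The centralized ERM $\hat v$ is the leading eigenvector of $\hat X=\frac1m\sum_i\hat X_i$. Put $\eta_i=\|\hat X_i-X\|/\delta$ and $\bar\eta=\|\hat X-X\|/\delta$.

**Lemma 1.** *If $\tau(\mathcal D)\le\tau$ and $1\le k\le8$, then $\mathbb E\eta_i^k\le C\varepsilon^{k/2}$ and $\mathbb E\bar\eta^k\le C(\varepsilon/m)^{k/2}$.*

*Proof.* We have $\mathbb E(xx^\top-X)^2\preceq bX$. For $t\ge\sqrt{b\lambda_1/n}+b/(3n)$, the intrinsic-dimension Bernstein inequality [13, Theorem 7.7.1] gives

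$$\Pr(\|\hat X_i-X\|\ge t)\le8r\exp\Big(-\frac{nt^2/2}{b\lambda_1+bt/3}\Big).$$

Taking $t=s\delta\sqrt\varepsilon$ with $s\ge2$ yields $\Pr(\eta_i\ge s\sqrt\varepsilon)\le8r(er)^{-s/2}\le8e^{-s/2}$. Integrate this bound, and repeat the argument with $mn$ samples. ∎

Together with Lemma 2 below, this gives $\mathbb E\ell(\hat v,v_1)\le C\varepsilon/m$.

Our lower bounds use Le Cam's two-point method. Suppose two distributions have leading eigenvectors $v_1,v_1'$, and the laws of the rule's input under them are within total variation distance $1/2$. Then the expected error is at least $\ell(v_1,v_1')/16$ under one of them. Examples are embedded in higher dimension by appending zeros.

In the plane we identify $\mathbb R^2$ with $\mathbb C$. If $x^2=(z_1,z_2)$ is the complex square of $x$, then

$$xx^\top=\frac{\|x\|^2}{2}I+\frac12\begin{pmatrix}z_1&z_2\\z_2&-z_1\end{pmatrix}.\tag{3}$$

Hence $\delta=\|\mathbb Ex^2\|$, and $v_1^2$ is the direction of $\mathbb Ex^2$. Likewise, the square of a machine's report is the direction of $\sum_jx_j^2$, whenever this sum is nonzero. Also $\ell(w,v_1)=\|w^2-v_1^2\|^2/4$.

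### 2.2 Statement of main results and comparison with previous algorithms

| Method | Error | Centralized rate when |
|---|---|---|
| Centralized ERM | $\Theta(\varepsilon/m)$ | always |
| Sign-fixed averaging [1], with $\tau=b^2/\delta^2$ | $\tilde O(\varepsilon/m+\varepsilon^2)$ | $m\lesssim1/\varepsilon$, up to logarithms |
| Best blind rule (Theorem 1) | $\Theta(\varepsilon/m+\varepsilon^2)$ | $m\lesssim1/\varepsilon$ |
| Best informed rule (Theorem 1) | $\Theta(\varepsilon/m+\varepsilon^3)$ | $m\lesssim1/\varepsilon^2$ |

*Table 1: Worst-case errors, for $m$ polynomial in $1/\varepsilon$.*

**The optimal error.** Our main result determines both minimax errors.

**Theorem 1.** *Let $d\ge2$, $64\le\tau\le n$ and $\alpha\ge1$. If $m\le\varepsilon^{-\alpha}$, then*

$$\mathcal R_{\rm informed}=\Theta\Big(\frac\varepsilon m+\varepsilon^3\Big),\qquad \mathcal R_{\rm blind}=\Theta\Big(\frac\varepsilon m+\varepsilon^2\Big),$$

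*with constants depending only on $\alpha$. For arbitrary $m$ the upper bounds hold unchanged, and the lower bounds hold with the second terms divided by $\ln^4(em/\varepsilon)$, all with universal constants.*

*Consequently, the centralized rate $O(\varepsilon/m)$ is attainable by an informed rule if and only if $m=O(\varepsilon^{-2})$, and by a blind rule if and only if $m=O(\varepsilon^{-1})$.*

By (2), the informed rule replaces the second term of (1) by $b^6/(\delta^6n^3)$ and removes the logarithmic factors. The admissible number of machines is squared, with the same messages.

**Small eigengaps.** The hard distributions in Theorem 1 have $\lambda_1=O(\delta)$. Section 5 considers blind rules when only $b$ and $\delta$ are given. In the plane the optimal second term is $b^2/(\delta^2n^2)$, so the lower bound of [1] is caused by averaging. For $d\ge3$ we show that $b^4/(\delta^4n^2)$ is nevertheless necessary for $m$ up to order $\min\{n,(\delta^2n/b^2)^2\}$. We do not determine the separate dependence on $\lambda_1/\delta$ beyond this range, or for informed rules.

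## 3 A Single Communication Round Algorithm via Bias Correction at the Center

For a vector $u$ and a symmetric matrix $R$, define

$$\psi(x;u,R)=(x^\top u)(x^\top Rx)\,Rx-(x^\top u)^3R^2x .$$

**Algorithm 1** (run on machine 1, whose sample is $x_1,\dots,x_n$).

1. Set $u=\hat v^{(1)}$ and $\hat R=(\lambda_1(\hat X_1)I-\hat X_1)^\dagger$.
2. Set $\hat\beta=n^{-2}\sum_j\psi(x_j;u,\hat R)$.
3. Return a leading unit eigenvector $w$ of $M=\frac1m\sum_i\hat v^{(i)}\hat v^{(i)\top}-\hat\beta u^\top-u\hat\beta^\top$.

The algorithm has no parameters, and $M$ does not depend on the sign of $u$.

**Theorem 2.** *If $\tau(\mathcal D)\le\tau\le n$, then for every $m$,*

$$\mathbb E\ell(w,\hat v)\le C\Big(\frac{\varepsilon^2}m+\varepsilon^3\Big),\qquad \mathbb E\ell(w,v_1)\le C\Big(\frac\varepsilon m+\varepsilon^3\Big).$$

*The blind rule obtained by setting $\hat\beta=0$ has expected error at most $C(\varepsilon/m+\varepsilon^2)$.*

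Thus, when $m\varepsilon^2\to0$, the output differs from the centralized ERM by much less than $\varepsilon/m$. The proof uses the classical perturbation series, one order beyond [1, Lemma 2].

**Lemma 2.** *Let $A$ be symmetric, with leading eigenpair $(\lambda,v)$ and eigengap $\delta>0$. Put $P=vv^\top$, $Q=I-P$ and $R=(\lambda I-A)^\dagger$. Let $E$ be symmetric, let $\eta=\|E\|/\delta$, and let $\hat P$ project onto a leading eigenvector of $A+E$. Then $\|\hat P-P\|\le4\eta$, and*

$$\hat P=P+REP+PER+O(\eta^2),\tag{4}$$

$$Q\hat Pv=REv+REREv-(v^\top Ev)R^2Ev+O(\eta^3).\tag{5}$$

*Proof.* The claims are trivial for $\eta>1/4$. Otherwise, Weyl's inequality shows that the new eigenvalue satisfies $|\hat\lambda-\lambda|\le\delta\eta$, and that the new eigenvector is not orthogonal to $v$. Write it as a multiple of $v+z$ with $z\perp v$. Applying $R$ and $v^\top$ to the eigenvalue equation gives

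$$z=REv+REz-(\hat\lambda-\lambda)Rz,\qquad\hat\lambda-\lambda=v^\top E(v+z).$$

Hence $\|z\|\le2\eta$ and $z=REv+O(\eta^2)$. Substituting once more shows that $z$ equals the right side of (5). Now use $\hat P=(v+z)(v+z)^\top/(1+\|z\|^2)$. ∎

In the rest of this section $v=v_1$, and $P,Q,R$ refer to $A=X$. Put $\beta=\mathbb E\psi(x;v,R)/n$, and let $\mathcal G$ be the event $\eta_1\le1/4$.

**Lemma 3.** *On $\mathcal G$ we have $\|\hat\beta\|\le C\varepsilon$. Moreover,*

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\|Q(\hat\beta u^\top+u\hat\beta^\top)v-\beta\|^2\big]\le C\varepsilon^3 .$$

*Proof.* Work on $\mathcal G$, and choose the sign of $u$ so that $\|u-v\|\le2\eta_1$. The matrices $R+P/\delta$ and $\hat R+uu^\top/\delta$ are the inverses of

$$\lambda_1I-X+\delta P\qquad\text{and}\qquad\lambda_1(\hat X_1)I-\hat X_1+\delta uu^\top .$$

These two matrices are at least $(\delta/2)I$ and differ by $O(\delta\eta_1)$. Thus $\|\hat R-R\|\le C\eta_1/\delta$.

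Consider the trilinear map $J(U,V,y)=n^{-2}\sum_j(x_j^\top Vx_j)\,Ux_jx_j^\top y$. Since $|x_j^\top Vx_j|\le b\|V\|$ and $\|\hat X_1\|\le2\lambda_1$,

$$\|J(U,V,y)\|\le\frac{2b\lambda_1}n\|U\|\|V\|\|y\| .$$

We have $\hat\beta=J(\hat R,\hat R,u)-J(\hat R^2,uu^\top,u)$, so $\|\hat\beta\|\le C\varepsilon$. Let $\tilde\beta$ be the same expression with $(R,v)$ in place of $(\hat R,u)$. Changing one argument at a time gives $\|\hat\beta-\tilde\beta\|\le C\varepsilon\eta_1$. As $Q\tilde\beta=\tilde\beta$, it follows that

$$Q(\hat\beta u^\top+u\hat\beta^\top)v=\tilde\beta+O(\varepsilon\eta_1).$$

Finally, $\tilde\beta$ is an i.i.d. average with mean $\beta$, and $\|\psi(x;v,R)\|\le2b^{3/2}|x^\top v|/\delta^2$. Therefore

$$\mathbb E\|\tilde\beta-\beta\|^2\le\frac{4b^3\lambda_1}{\delta^4n^3}\le4\varepsilon^3,$$

where we used $\lambda_1\ge\delta$. Lemma 1 completes the proof. ∎

*Proof of Theorem 2.* By Lemma 1, $\Pr(\mathcal G^c)\le C\varepsilon^3$, so it suffices to bound the error on $\mathcal G$. Put

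$$E_i=\hat X_i-X,\qquad\rho_i=Q\hat v^{(i)}\hat v^{(i)\top}v-RE_iv.$$

The $\rho_i$ are i.i.d., and $\|\rho_i\|\le C\eta_i^2$ by (4).

With $\Delta=xx^\top-X$, the quadratic terms of (5) have expectation

$$\tfrac1n\,\mathbb E\big[R\Delta R\Delta v-(v^\top\Delta v)R^2\Delta v\big].$$

The vector $R\Delta v=(x^\top v)Rx$ has mean zero, so the other factor $\Delta$ in each term may be replaced by $xx^\top$. The expectation is therefore $\beta$. Hence $\mathbb E\rho_i=\beta+O(\varepsilon^{3/2})$, and

$$\mathbb E\Big\|\frac1m\sum_i\rho_i-\beta\Big\|^2\le C(\varepsilon^2/m+\varepsilon^3).$$

Combining this with Lemma 3 gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|QMv-R(\hat X-X)v\|^2\big]\le C(\varepsilon^2/m+\varepsilon^3).\tag{6}$$

By (4) we also have

$$\|M-P\|\le2\bar\eta+\frac Cm\sum_i\eta_i^2+2\|\hat\beta\|.\tag{7}$$

Now apply (4) to $M$ as a perturbation of $P$, and to $\hat X$ as a perturbation of $X$. Subtracting the two expansions yields

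$$\|ww^\top-\hat v\hat v^\top\|\le2\|QMv-R(\hat X-X)v\|+C\|M-P\|^2+C\bar\eta^2 .$$

The first claim follows from (6), (7) and Lemmas 1 and 3. The second follows by the triangle inequality. For $\hat\beta=0$, use (7) and $\ell(w,v_1)\le16\|M-P\|^2$. ∎

## 4 Lower Bounds for All Aggregation Rules

We first show by example that the law of the sample eigenvector need not determine $v_1$.

Let $W$ be inverse Gaussian with mean and shape 1. Let $V$ be an independent Gamma variable with shape $1/(2n)$ and scale 2. Consider the two planar distributions given by

$$x^2=(W,1)\qquad\text{and}\qquad x^2=(1,W+V).$$

The averages of $n$ copies have slopes $1/\bar W$ and $\bar W+\chi^2_1/n$, where $\bar W$ is inverse Gaussian with mean 1 and shape $n$. These slopes have the same law, by an identity of Tweedie [14]. By (3), the reports have exactly the same law in the two cases. Yet the population slopes are $1$ and $1+1/n$.

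This example is unbounded, and an informed rule can tell its two cases apart. The next two theorems remove both defects.

**Theorem 3.** *Let $18\le\tau\le n$ and $m\le\varepsilon^{-\alpha}$. Then*

$$\mathcal R_{\rm informed}\ge c_\alpha(\varepsilon/m+\varepsilon^3),\qquad\mathcal R_{\rm blind}\ge c_\alpha(\varepsilon/m+\varepsilon^2).$$

*This remains true if each machine reports the whole matrix $\hat X_i/\operatorname{Tr}\hat X_i$, or $0$ when $\hat X_i=0$. The bound $c\varepsilon/m$ holds for every $m$, even for rules that see all the data.*

With one more number from each machine, namely $\operatorname{Tr}\hat X_i$, the center could compute the centralized ERM exactly.

**Theorem 4.** *Let $64\le\tau\le n$. For every $m$,*

$$\mathcal R_{\rm informed}\ge\frac{c\,\varepsilon^3}{\ln^4(em/\varepsilon)},\qquad\mathcal R_{\rm blind}\ge\frac{c\,\varepsilon^2}{\ln^4(em/\varepsilon)}.$$

We prove Theorem 3 here and Theorem 4 in Appendix A.

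### 4.1 Moving the mean of a sum while preserving the law of its direction

Fix an integer $K\ge2$. Call a probability measure $\pi$ *admissible* if it is supported on the two segments $\{se_j:0\le s\le2\}$, $j=1,2$, with density $(1+g_j(s))/4$ on the $j$th segment. Here each $g_j$ must be a polynomial of degree at most $K$, with $\int_0^2g_j=0$ and $|g_j|\le1/2$ on $[0,2]$. The means $\mu_j=\int z_j\,d\pi$ then lie in $[3/8,5/8]$.

For $\theta\in(0,1]$, let $Z$ be drawn from $\pi$ with probability $\theta$, and let $Z=0$ otherwise. Write $S_k$ for the sum of $k$ independent copies of $Z$, and put $\Lambda=n\theta$. The direction of $0$ is treated as a separate symbol.

**Lemma 4.** *There are $c,C,\Lambda_0$, depending only on $K$, with the following property. If $\Lambda\ge\Lambda_0$, there is a path $(\pi_t)_{0\le t\le c}$ of admissible measures, starting at $g_1=g_2=0$, such that:*

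1. *$|g_1|,|g_2|\le Ct$ at time $t$;*
2. *$\mu_1-\mu_2\ge t/\Lambda$ at time $t$;*
3. *the laws of the direction of $S_n$ at times $0$ and $t$ are within total variation distance $C\Lambda^{-(K-1)/2}$.*

The proof combines Euler's identity for homogeneous functions with polynomial approximation. The use of polynomial approximation is familiar from moment-matching lower bounds [15]. Here the moments are not matched: they evolve by a differential equation.

*Proof.* Constants in this proof depend only on $K$. For an admissible $\pi$ and $y\in[1,2]^2$, define

$$(TF)(y)=\frac1\theta\,\mathbb E\big[(Z+y/n)\cdot\nabla F(Z+y)\big]=\int z\cdot\nabla F(z+y)\,d\pi(z)+\frac{y\cdot\mathbb E\nabla F(Z+y)}\Lambda .$$

*Step 1: functions annihilated by $T$.* Let $\varphi$ be smooth on the circle, with $|\varphi|\le1$. Put $\phi(z)=\varphi(z/\|z\|)$ and $\phi(0)=0$. Then $z\cdot\nabla\phi(z)=0$ away from the origin. The function

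$$F_\phi(z)=\mathbb E\phi(z+S_{n-1})$$

is smooth on the open positive quadrant. By exchangeability of the $n$ summands,

$$(TF_\phi)(y)=\Lambda^{-1}\,\mathbb E\big[(S_n+y)\cdot\nabla\phi(S_n+y)\big]=0.\tag{8}$$

*Step 2: a functional that vanishes on mixed monomials.* We construct a smooth $\nu$, supported in $(1,2)^2$, such that $N(F)=\int\nu\,TF\,dy$ satisfies

$$N(z_1^iz_2^j)=0\qquad(i,j\ge1,\ i+j\le K).\tag{9}$$

These equations involve only the moments $\nu_{kl}=\int y_1^ky_2^l\,\nu\,dy$ with $k+l\le K$. Fix $\nu_{10}=1$, fix $\nu_{k0}=0$ for $k\ne1$, and fix $\nu_{kl}=0$ for $k+l=K$. The remaining unknowns are the $\nu_{i-1,j}$, one for each equation in (9).

Apart from terms with coefficients $O(1/\Lambda)$, equation $(i,j)$ reads

$$i\mu_1\nu_{i-1,j}+j\mu_2\nu_{i,j-1}+(\text{a combination of moments of degree at most }i+j-2)=0.$$

Order the equations by $i+j$ and then by $j$. The system is triangular, with bounded coefficients and diagonal entries at least $3/8$. So for $\Lambda\ge\Lambda_0$ the full system has a unique solution, which is bounded and depends smoothly on $\pi$. Equation $(1,1)$ gives

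$$\nu_{01}=-\mu_2/\mu_1+O(1/\Lambda)<0.$$

We realize these moments by a fixed nonnegative bump function times a polynomial of degree at most $K$. Then $\nu$ and $\nabla\nu$ are bounded by $C$. Integrate by parts in $y$, and use $\mathbb E\|Z\|\le2\theta$ and $1/n\le\theta$. This gives

$$|N(F)|\le C\sup_{[0,4]^2}|F|.\tag{10}$$

*Step 3: the path.* The $2K$ moments $\int z_j^k\,d\pi$, for $j=1,2$ and $1\le k\le K$, are affine coordinates for $(g_1,g_2)$. Let them evolve by

$$\frac d{dt}\int z_j^k\,d\pi_t=N(z_j^k),$$

where $N$ is computed from $\pi_t$. The vector field is smooth and bounded. So the solution remains admissible for $t\le c$ and satisfies claim 1. Its derivative $\dot\pi_t$ has total variation at most $C$.

Since $Tz_j=\mu_j+y_j/\Lambda$ and $\nu_{00}=0$, we have $\dot\mu_1-\dot\mu_2=(1-\nu_{01})/\Lambda$. This proves claim 2.

Mixed monomials vanish on the two segments, and $N(1)=0$. Together with (9), this shows that

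$$\int q\,d\dot\pi_t=N(q)\qquad\text{for every polynomial }q\text{ of degree at most }K.\tag{11}$$

*Step 4: $F_\phi$ is nearly a polynomial.* The law of $Z$ is a mixture that gives weight $\theta/4$ to the uniform distribution on each segment. By the Chernoff bound, except with probability $2e^{-\Lambda/64}$, the sum $S_{n-1}$ contains at least $\Lambda/16$ summands of each of these two types. Condition on such a list of types, and split the summands of each type into $K+1$ nearly equal groups.

A sum of $k\ge3$ uniform variables on $[0,2]$ has a continuously differentiable unimodal density, with maximum $O(k^{-1/2})$. The derivative of this density therefore has $L^1$ norm $O(k^{-1/2})$. When differentiating the conditional expectation of $\phi(z+S_{n-1})$, place each derivative on a different group. All partial derivatives of order $K+1$ are then bounded by $C\Lambda^{-(K+1)/2}$.

Apply Taylor's theorem and average over the lists of types. We obtain a polynomial $q$ of degree at most $K$ with

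$$\sup_{[0,4]^2}|F_\phi-q|\le C\Lambda^{-(K+1)/2}.$$

*Step 5: conclusion.* By (8) and (11),

$$\frac d{dt}\mathbb E\phi(S_n)=\Lambda\int F_\phi\,d\dot\pi_t=\Lambda\Big(\int(F_\phi-q)\,d\dot\pi_t+N(q-F_\phi)\Big).$$

By (10) and Step 4, this is $O(\Lambda^{-(K-1)/2})$, uniformly in $\varphi$. The probability that $S_n=0$ does not depend on $t$. Integrating in $t$ and taking the supremum over $\varphi$ proves claim 3. ∎

### 4.2 Putting the bounds together

*Proof of Theorem 3.* Let $0<\gamma\le1/2$, and choose unit vectors $a_\pm$ with $a_\pm^2=(\gamma,\pm\sqrt{1-\gamma^2})$. Given $Z=(Z_1,Z_2)$ as above, set

$$x=\sqrt{Z_1}\,a_++\sqrt{Z_2}\,a_-.$$

Since $Z_1Z_2=0$, we have $xx^\top=Z_1a_+a_+^\top+Z_2a_-a_-^\top$. Thus $\hat X_i/\operatorname{Tr}\hat X_i$ is a function of the direction of that machine's sum $S_n$. Moreover,

$$\mathbb Ex^2=\theta\big(\gamma(\mu_1+\mu_2),\ \sqrt{1-\gamma^2}\,(\mu_1-\mu_2)\big).$$

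By (3),

$$b=2,\qquad\operatorname{Tr}X\le\tfrac54\theta,\qquad\delta\ge\tfrac34\theta\gamma,\qquad\ell(v_1,e_1)\ge c\min\Big\{1,\frac{(\mu_1-\mu_2)^2}{\gamma^2}\Big\}.\tag{12}$$

Under $\pi_0$ we have $v_1=e_1$. For any admissible $\pi$, the $\chi^2$ divergence of one sample from its law under $\pi_0$ is at most $\theta\max_j\|g_j\|_\infty^2$. We compare $\pi_0$ with three alternatives.

(a) Take $g_1(s)=t(s-1)$ and $g_2=0$, with $t=c/\sqrt{m\Lambda}$. The laws of all $mn$ samples are within total variation distance $1/2$, and $\mu_1-\mu_2=t/6$.

(b) Suppose $m\le\Lambda^\alpha$, take $K=\lceil2\alpha\rceil+3$, and use Lemma 4 with $t=c_\alpha$. The joint laws of the reports are within distance $C_\alpha m\Lambda^{-(K-1)/2}\le C_\alpha/\Lambda$. This is at most $1/4$ for large $\Lambda$. Here $\mu_1-\mu_2\ge c_\alpha/\Lambda$.

(c) Do the same with $t=c_\alpha/\sqrt\Lambda$, for a small enough $c_\alpha$. Now the laws of the sample of machine 1 are also within distance $1/4$. Here $\mu_1-\mu_2\ge c_\alpha/\Lambda^{3/2}$.

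Choose $\gamma=1/2$ and $\theta=18/\tau$. By (2) and (12), all these distributions have $\tau(\mathcal D)\le\tau$. Also $\Lambda=18/\varepsilon$. Le Cam's method gives $c\varepsilon/m$ from (a), $c_\alpha\varepsilon^2$ for blind rules from (b), and $c_\alpha\varepsilon^3$ for informed rules from (c).

If $\Lambda$ is too small for (b) and (c), then $m\le\Lambda^\alpha$ is bounded in terms of $\alpha$, and (a) alone suffices. ∎

*Proof of Theorem 1.* The bounds are Theorems 2, 3 and 4. For the thresholds, use Theorem 3 when $m\le\varepsilon^{-3}$. When $m>\varepsilon^{-3}$, we have $m/\varepsilon\le(m\varepsilon^2)^4$, and we use Theorem 4. In both cases $\mathcal R_{\rm informed}/(\varepsilon/m)$ tends to infinity with $m\varepsilon^2$, and $\mathcal R_{\rm blind}/(\varepsilon/m)$ tends to infinity with $m\varepsilon$. ∎

**Remark.** For $\theta=1$ and $\gamma=1/2$, the examples have $b=2$ and $\delta\ge3/8$. So for any fixed $b/\delta\ge6$ and $m$ polynomial in $n$, the optimal informed error over the class considered in [1] is $\Theta(1/(mn)+1/n^3)$.

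## 5 Blind Rules for Small Eigengaps

In this section the worst case is over distributions with $\|x\|^2\le b$ and eigengap at least $\delta$.

### 5.1 A median is optimal in the plane

Let $\zeta_i=(\hat v^{(i)})^2$. For a unit vector $\xi$, let $H(\xi)$ be the fraction of machines with $\xi\cdot\zeta_i>0$.

**Algorithm 2.**

1. Choose a unit vector $\xi$ with $H(\xi)\le1/2$ and $H(-\xi)\le1/2$.
2. Of the two unit vectors orthogonal to $\xi$, let $\zeta$ be one with the larger value of $H$.
3. Return a complex square root $w$ of $\zeta$.

Step 1 is possible because the open set $\{H>1/2\}$ is disjoint from its negative, and two such sets cannot cover the circle.

**Theorem 5.** *For $d=2$ and all $m,n$, Algorithm 2 satisfies*

$$\mathbb E\ell(w,v_1)\le C\min\Big\{1,\ \frac{b^2}{\delta^2mn}+\frac{b^2}{\delta^2n^2}\Big\}.$$

*If $\delta\le b/6$ and $m\le n^\alpha$, no blind rule improves on this by more than a factor depending on $\alpha$.*

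The median thus attains the rate $b^2/(\delta^2mn)$ for all $m\le n$, whereas (1) requires $m\lesssim\delta^2n/b^2$. With enough machines it is consistent once $n\gg b/\delta$, although a single machine needs $n\gg b^2/\delta^2$.

The reason is that the event $\xi\cdot\zeta_i>0$ is a linear inequality in $\hat X_i$, however small the gap is. The same observation underlies Fieller's treatment of ratios [16]. Analyzing a median of local estimates by the Berry–Esseen theorem follows Minsker [12]. The proof is in Appendix B.

### 5.2 Averaging is optimal in higher dimensions

**Theorem 6.** *Let $d\ge3$, $\delta\le cb$, $n\ge Cb^2/\delta^2$ and $m\le c\min\{n,(\delta^2n/b^2)^2\}$. The minimax error of blind rules is*

$$\Theta\Big(\frac{b^2}{\delta^2mn}+\frac{b^4}{\delta^4n^2}\Big).$$

With two directions orthogonal to $v_1$, the quadratic terms in (5) can shift the law of the reports without skewing it. To leading order, such a shift looks like a rotation of the population. The proof is in Appendix B.

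## A Proofs Omitted from Section 4

*Proof of Theorem 4.* We let $x^2$ range over the whole plane. We construct a path of signed measures that preserves the law of the direction exactly, and then truncate it.

Put $\theta=64/\tau$, $\Lambda=n\theta=64/\varepsilon$ and $L=C_0\ln(em/\varepsilon)$. The large constant $C_0$ is chosen last. Define the probability density

$$\pi_0(z)=\frac1{4\pi}\big(e^{-\|z\|}+e^{-\|z-Le_1\|}\big).$$

Let $p_0$ be $\theta\pi_0$ plus an atom of mass $1-\theta$ at the origin. Fix a smooth $\nu$ supported in the unit disc, with $\int\nu=0$ and $\int y\,\nu(y)\,dy=e_2$. Put $\nu_*=\operatorname{div}(y\nu)$, and define

$$(\mathcal Ap)(z)=-\int\Big(u\cdot\nabla\nu(z-u)+\frac{\nu_*(z-u)}n\Big)p(du),\qquad p_t=\sum_{k\ge0}\frac{t^k}{k!}\mathcal A^kp_0 .$$

*Size of the perturbation.* The function $\ln\pi_0$ is 1-Lipschitz, $\pi_0\ge c$ on the unit disc, and $1/n\le\theta$. Hence $|\mathcal Ap_0|\le C\theta(1+\|z\|)\pi_0$. For a density $f$,

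$$|\mathcal Af(z)|\le C(1+\|z\|)\sup_{\|u-z\|\le1}|f(u)|.$$

By induction, $|\mathcal A^kp_0|\le\theta C^k(k+\|z\|)^k\pi_0$ for $k\ge1$. Now use $a^k/k!\le L^ke^{a/L}$. The series converges when $s:=tL\le c$. Its sum $p_t$ consists of the same atom and a signed density $\theta\pi_t$, where

$$|\pi_t(z)-\pi_0(z)|\le Cs\,e^{\|z\|/L}\pi_0(z).\tag{13}$$

*Invariance.* For smooth $F$ with bounded gradient, integration by parts gives

$$\frac d{dt}\int F\,dp_t=\iint\nu(y)\,(u+y/n)\cdot\nabla F(u+y)\,dy\,p_t(du).\tag{14}$$

Taking $F$ constant or linear shows that $\pi_t$ has mass 1 and mean $(L/2,\,t/\Lambda)$.

Apply (14) to each factor of the convolution power $p_t^{*n}$, and add the results. For every smooth compactly supported $F$,

$$\frac d{dt}\int F\,dp_t^{*n}=\int z\cdot\nabla F(z)\,f_t(z)\,dz,\qquad f_t=\nu*p_t^{*n}.$$

Thus $\partial_tp_t^{*n}=-\operatorname{div}(zf_t)$. By (13), $f_t$ and its gradient decay exponentially. In polar coordinates $\operatorname{div}(zf_t)=\rho^{-1}\partial_\rho(\rho^2f_t)$, which integrates to zero over every measurable cone. So the $p_t^{*n}$-mass of each cone is independent of $t$.

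*Truncation.* On the disc $\|z\|\le2L$, (13) gives $|\pi_t/\pi_0-1|\le Cs\le1/2$. Outside this disc, the integral of $(1+\|z\|)|\pi_t|$ is $O(L^2e^{-L})$.

Let $\tilde\pi_t$ be the normalized restriction of $\pi_t$ to the disc. It is a probability density, and it differs from $\pi_t$ by $O(e^{-L/2})$ both in $L^1$ and in its mean. Let $\tilde p_t$ be the corresponding mixture with the atom. The total variation norm of $\tilde p_t^{*n}-p_t^{*n}$ is at most

$$(1+C\theta e^{-L/2})^n-1\le C\Lambda e^{-L/2}.$$

Let $x$ be a complex square root of a sample from $\tilde p_t$. Then $b=2L$, $\operatorname{Tr}X\le2\theta L$ and $\delta\ge\theta L/4$. By (2), $\tau(\mathcal D)\le\tau$.

By (3) and the invariance, the joint laws of the reports at times $0$ and $t$ are within distance $Cm\Lambda e^{-L/2}\le1/4$. The $\chi^2$ divergence between single samples is $O(\theta s^2)$.

Take $s=c$ for blind rules and $s=c/\sqrt\Lambda$ for informed rules. In each case the laws of the rule's input are within distance $1/2$. For large $C_0$, the truncation error in the means is a small fraction of $t/\Lambda$. The directions of the means therefore differ by an angle of order $s/(\Lambda L^2)$. Le Cam's method gives error at least $cs^2/(\Lambda^2L^4)$, as claimed. ∎

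## B Proofs Omitted from Section 5

### B.1 Proof of Theorem 5

**Lemma 5.** *Let $Y_1,\dots,Y_n$ be i.i.d. in $[-1,1]$, with mean $a\ge10/n$. Then*

$$\Pr\Big(\sum_jY_j>0\Big)\ge\frac12+\min\Big\{\frac14,\frac{a\sqrt n}{10}\Big\}.$$

*Proof.* Let $\sigma^2\le1$ be the variance, and put $s=a\sqrt n/\sigma$. If $s\ge2$, Chebyshev's inequality gives probability at least $3/4$.

Otherwise, use the Berry–Esseen inequality with constant $1/2$ [17]. Since $\mathbb E|Y_1-a|^3\le2\sigma^2$, the probability is at least

$$\Phi(s)-\frac1{\sigma\sqrt n}\ \ge\ \frac12+\frac s5-\frac s{an}\ \ge\ \frac12+\frac s{10}.$$

Finally, $s\ge a\sqrt n$. ∎

*Upper bound.* Rescale so that $b=1$. We may take $\delta$ to be the actual gap, so that $\mu:=\mathbb Ex^2=\delta\zeta_*$ with $\zeta_*=v_1^2$. Put

$$\Delta=\sup_{\xi'}|H(\xi')-\mathbb EH(\xi')|,\qquad a=10\big(1/n+\Delta/\sqrt n\big).$$

The Dvoretzky–Kiefer–Wolfowitz inequality, applied to the arguments of the $\zeta_i$, gives $\Pr(\Delta\ge t)\le2e^{-mt^2/2}$.

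Suppose $\Delta<1/4$. Apply Lemma 5 to the variables $\xi'\cdot x_j^2$. It shows that every unit vector $\xi'$ with $\xi'\cdot\mu\ge a$ has $H(\xi')>1/2$. Hence the vector chosen in step 1 satisfies $|\xi\cdot\mu|<a$.

If $a\le\delta/2$, one of the two unit vectors orthogonal to $\xi$ has inner product at least $\sqrt3\,\delta/2\ge a$ with $\mu$. Step 2 selects that vector. Thus $\|\zeta-\zeta_*\|\le Ca/\delta$, and this is also trivially true if $a>\delta/2$. Since $\mathbb E\Delta^2\le C/m$, the event $\Delta<1/4$ contributes at most the stated bound.

For the remaining event, define $W\ge0$ by $W^4=\frac3m\sum_i\|\zeta_i-\zeta_*\|^4$. At least two thirds of the $\zeta_i$ lie in the closed arc of points within distance $W$ of $\zeta_*$.

If $W\le1/2$, this arc has length less than $\pi/2$. By step 1, the line $\xi^\perp$ must meet it. The intersection point has $H\ge2/3$, so it is $\zeta$. Therefore $\|\zeta-\zeta_*\|\le4W$, whatever the value of $W$.

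Also, $\|\zeta_i-\zeta_*\|\le2\|\frac1n\sum_jx_j^2-\mu\|/\delta$, where the sum is over machine $i$. So $\mathbb EW^4\le C/(\delta^4n^2)$. By the Cauchy–Schwarz inequality, the event $\Delta\ge1/4$ contributes at most $Ce^{-m/64}/(\delta^2n)\le C/(\delta^2mn)$.

*Lower bound.* Rescale so that $b=2$. Use pairs (a) and (b) from the proof of Theorem 3, with $\theta=1$ and $\gamma=4\delta/3$. Then $\Lambda=n$, and (12) gives the two terms. If $n$ is too small for (b), pair (a) suffices as before. ∎

### B.2 Proof of Theorem 6

The upper bound follows from Theorem 2 and (2). The first term of the lower bound follows from pair (a), as in B.1. For the second term, rescale so that $b=10$. Put $h=1/(\delta\sqrt n)$ and $h'=h\sqrt{1+\delta}$. By assumption, $\delta$ and $h$ are small.

*The distributions.* Index the coordinates of $\mathbb R^3$ by $0,1,2$. If $y$ is uniform on the ball of radius $\sqrt5$, then $\mathbb Eyy^\top=I$. Put $\sigma^2=\mathbb Ey_0^2y_1^2$.

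Fix a small constant $\kappa_0>0$, and let $\kappa\in\{0,\kappa_0\}$. By adding a small polynomial to the density on the ball, we can arrange that

$$\mathbb Ey_0y_1y_2^2=\kappa\sigma^2,\qquad\mathbb Ey_0^3y_1=\mathbb Ey_0y_1^3=3\kappa\sigma^2,$$

while all other moments of degree at most four are unchanged. Let $\mathcal D_\kappa$ be the law of $(\sqrt{1+\delta}\,y_0,y_1,y_2)$. It has gap $\delta$ and leading eigenvector $e_0$.

Let $\mathcal D'$ be $\mathcal D_0$ rotated from $e_0$ toward $e_1$ by the angle $\omega=hh'\kappa_0\sigma^2$. We show that the laws of one report under $\mathcal D_{\kappa_0}$ and $\mathcal D'$ have squared Hellinger distance $O(h^4+1/n)$.

*Gaussian approximation.* We use the following consequence of [18, Theorem 6.1]. Take a fixed distribution with all moments finite and nonsingular covariance, some convolution power of which has a bounded density. Then its centered, normalized sums have relative entropy $O(1/n)$ with respect to the Gaussian of the same covariance.

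This applies to $G=n^{-1/2}\sum_j(y^{(j)}y^{(j)\top}-I)$. Indeed, the law of $y$ is dominated by a multiple of $N(0,I)$. So the sum of four copies of $yy^\top$ has a density dominated by a multiple of a Wishart density, and that density is bounded. Only two fixed laws of $y$ are involved. We may therefore take $G$ to be Gaussian, at a cost of $O(n^{-1/2})$ in Hellinger distance.

*The eigenvector equation.* Put $g=(G_{01},G_{02})$ and $B=(G_{jk})_{j,k=1}^2-(1+\delta)G_{00}I$. Subtract the $(0,0)$ entry of the empirical covariance matrix from its diagonal, and divide by $\delta$. The result is

$$\begin{pmatrix}0&h'g^\top\\h'g&-I+hB\end{pmatrix}.\tag{15}$$

The vector $g$ has law $N(0,\sigma^2I)$, whose density we denote by $f$. By the chosen moments, Gaussian regression gives

$$B=B_0+\kappa\Gamma(g),\qquad\Gamma(g)=\begin{pmatrix}0&g_2\\g_2&-2g_1\end{pmatrix}-3\delta g_1I.$$

Here $B_0$ is a centered Gaussian matrix, independent of $g$, with bounded variances. The vector $(1,h'z)$ is an eigenvector of (15) exactly when

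$$g+h\kappa\Gamma(g)z-h'^2(g^\top z)z=z-hB_0z.\tag{16}$$

Let $\rho=h^{-1/10}$. Consider $\|z\|,\|B_0\|\le\rho$, and put $U=1+\|z\|+\|B_0\|$. Equation (16) is linear in $g$. A Neumann series gives its unique solution

$$g(z)=z-hu(z)+O(h^2U^3),\qquad u(z)=B_0z+\kappa\Gamma(z)z,$$

with the same bound on the derivative of the remainder.

For this $g$, the matrix (15) is close to $\operatorname{diag}(0,-1,-1)$, and the eigenvalue $h'^2g^\top z$ is close to $0$. So it is the simple leading eigenvalue. Thus $z\mapsto g(z)$ inverts the map from $g$ to the leading eigenvector. Since $hU^3$ is small, the conditional density of $z$ given $B_0$ is

$$f(g(z))\,|\det Dg(z)|=f(z)\Big[1+h\Big(\frac{z\cdot u(z)}{\sigma^2}-\operatorname{div}u(z)\Big)+O(h^2U^6)\Big].$$

*Comparison.* We have $\Gamma(z)z=(z_2^2,-z_1z_2)-3\delta z_1z$. The field $(z_2^2,-z_1z_2)$ is orthogonal to $z$ and has divergence $-z_1$. The terms linear in $B_0$ average to zero over the symmetric event $\|B_0\|\le\rho$.

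If $\|g\|\le\rho/8$ and $\|B_0\|\le\rho$, then $\|z\|\le2\|g\|\le\rho/4$. This holds because $z=((1+\lambda)I-hB)^{-1}g$, where $\lambda\ge0$ is the leading eigenvalue of (15). By Gaussian tail bounds, these two conditions fail with probability $O(h^4)$.

So under $\mathcal D_\kappa$ the law of $z$ is the sum of a nonnegative measure of mass $O(h^4)$ and the density

$$f(z)\big[1+h\kappa z_1+O\big((h^2+h\delta)(1+\|z\|)^6\big)\big]\tag{17}$$

on the disc $\|z\|\le\rho$.

Rotation by $\omega$ sends $z$ to $z+(h\kappa_0\sigma^2,0)+O(h^3(1+\|z\|)^2)$, with Jacobian $1+O(h^3(1+\|z\|))$. On the disc $\|z\|\le\rho/2$, it therefore turns (17) with $\kappa=0$ into an expression of the form (17) with $\kappa=\kappa_0$.

On this smaller disc both brackets are at least $1/2$, and both laws have remaining mass $O(h^4)$. Their squared Hellinger distance is thus

$$O(h^4+h^2\delta^2)=O(h^4+1/n).$$

By the triangle inequality, the same bound holds without the Gaussian approximation.

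For $m\le c\min\{h^{-4},n\}$, the joint laws of the $m$ reports are then within total variation distance $1/2$. The two population eigenvectors differ by the angle $\omega=\Theta(h^2)$. Le Cam's method gives error $\Omega(h^4)=\Omega(b^4/(\delta^4n^2))$. ∎
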